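\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ba}{\mathbb B}
\newcommand{\N}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{\|#1\|_{\star}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\clip}{clip}

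\begin{document}
\title{Model-free Chance-Constrained LQG Control over All Causal Policies in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers linear--quadratic Gaussian (LQG) control of an unknown system under a bound on the long-run probability of a risky event. Naha and Dey analysed a natural policy gradient (NPG) actor--critic (AC) method that seeks the best linear feedback for this problem. That feedback can be worse than the true optimum by an arbitrarily large factor. We give a model-free AC method whose Lagrangian converges linearly, up to a chosen tolerance $\eps$, to its optimum over all causal policies. From one trajectory it returns, with high probability, a stationary controller that is $\eps$-optimal and satisfies the chance constraint exactly. If the conditioning of the problem is fixed and the risk depends on a fixed number of linear outputs, then the sample size and the running time are polynomial in the state dimension, the input dimension and $1/\eps$. For a fixed plant and any measurable risk function, $\tilde O(\eps^{-2})$ transitions suffice, and the exponent $2$ is optimal. The key fact is that the non-quadratic part of the Q-function is close to a polynomial of degree $O(\log(1/\eps))$ in $O(\log(1/\eps))$ linear features, whatever the dimension of the plant.
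\end{abstract}

\section{INTRODUCTION}
A controller that is good on average may still enter a dangerous region too often. A chance constraint addresses this directly by limiting the long-run frequency of such visits. When it is added to the LQG problem, however, the stage cost of the Lagrangian becomes discontinuous and nonconvex, and the optimal controller is in general nonlinear. The reason is simple. Extra control effort is worthwhile only when a violation is near, while a linear gain spends that effort everywhere.

Convergence theory for this problem has avoided the difficulty by keeping to linear feedback. The alternative, dynamic programming on a grid, needs a model and has a cost exponential in the state dimension. We show that the unrestricted optimum can be learned without a model and without this exponential cost.

\subsection{Related work}
\subsubsection{Chance-Constrained Linear Control}
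Under linear feedback and Gaussian noise, a half-space chance constraint is a linear constraint on the state covariance, so the design reduces to a semidefinite program \cite{schildbach}. Hutchinson, Jiang and Alizadeh \cite{hutchinson} use this in a model-based adaptive scheme with per-step constraints and $\tilde O(\sqrt T)$ regret against linear controllers. Zhao, You and Ba\c{s}ar \cite{zhao} prove global convergence of a primal--dual policy gradient method for a variance-type constraint, for which an affine policy is optimal.

\subsubsection{Convergence of Actor--Critic Methods}
For the unconstrained regulator, policy gradient converges globally \cite{fazel}, as does AC \cite{yang}, and $\tilde O(1/\eps)$ samples from one trajectory suffice \cite{ju}. The closest work to ours is that of Naha and Dey \cite{naha}, whose problem we study. Their Theorem~2 concerns a linear risk function and linear--Gaussian policies. It states that an approximate NPG step contracts the gap of a quadratic surrogate Lagrangian with high probability, provided the step size is below a bound that depends on the current gap. Their analysis assumes independent samples, bounded features and rewards, and a small uniform approximation error of the critic. They note that the true optimum is generally nonlinear and leave nonlinear approximators open.

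\subsubsection{Nonlinear Stochastic Control}
Kakade et al.\ \cite{knr} bound the regret for nonlinear systems with Gaussian noise, given a planning oracle. Ren et al.\ \cite{ren} analyse NPG with kernel features built from known dynamics, under a discounted cost. Beck et al.\ \cite{beck} solve discounted Bellman equations with finitely many actions in polynomial time, using a simulator that can be started at any state. Our setting has an average cost, continuous actions of any dimension, a constraint, and neither a model nor resets.

\subsection{Our Approach and Contributions}
We write the input as a learned unconstrained feedback plus a correction. The optimal correction is bounded independently of the dimension. It depends on the state through the predicted future values of the risk signal, and the influence of these predictions decays geometrically. Hence $r=O(\log(1/\eps))$ linear features are enough. Gaussian smoothing then makes polynomials of degree $d=O(\log(1/\eps))$ in these features accurate, and there are only $\binom{r+d}{d}\le2^{r+d}$ monomials. Finally, the minimisation over the action is convex in all but a constant number of directions. This leads to three results.

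1) Theorem~\ref{th:actor} strengthens the conclusion of \cite[Theorem~2]{naha} by using a richer actor and critic. The convergence is linear, for the true Lagrangian, towards its infimum over all causal policies. The step size is constant and the risk function need only be measurable. None of the sampling, boundedness or approximation assumptions listed above is used.

2) Theorem~\ref{th:main} returns an exactly feasible, $\eps$-optimal controller. For fixed conditioning and a fixed number of risk outputs, which includes the linear risk function of \cite{naha}, it uses polynomial time and data. We know of no earlier polynomial-time guarantee for this benchmark, even with a known model.

3) For a fixed plant the method uses $\tilde O(\eps^{-2})$ transitions, and Proposition~\ref{prop:lower} shows that this exponent is optimal. A variant that replays from a fitted low-order Gaussian law achieves this rate with polynomial dependence on the dimension.

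Several tools are borrowed. These are quadratic Q-learning \cite{bradtke}, predictions as state features \cite{psr}, low-degree Hermite regression \cite{kos}, the link between NPG \cite{kakade} and soft Q-learning \cite{schulman}, and error propagation for fitted value iteration \cite{munos}. The contraction proof combines a reflection coupling \cite{eberle} with a weighted seminorm in the manner of \cite{hairer}. Conforti \cite{conforti} used reflection couplings for value functions in continuous time. Mixing two policies to meet one constraint goes back to \cite{beutler}.

\subsection{Organisation}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:method} the method. Section~\ref{sec:results} treats the critic, the actor and the multiplier in turn. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

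\subsection{Notations}
Table~\ref{tab} lists our conventions. A \emph{constant} depends only on the numbers $\kappa$ and $m$ of Section~\ref{sec:problem}.

\begin{table}[h]
\caption{Notations}\label{tab}
\centering
\begin{tabular}{l|p{58mm}}
\hline\hline
Symbol & Description\\ \hline
$c$, $C$ & Positive constants, which may change between lines\\
$s\lesssim t$ & $s\le Ct$\\
$\tilde O(\cdot)$ & Hides a constant and a fixed power of $\log(\bar n/(\alpha\eps\delta_f))$\\
$|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ & Euclidean, spectral and Frobenius norms\\
$\gamma$, $\|f\|_t$ & Standard Gaussian measure and the $L^t(\gamma)$ norm\\
$\xi$, $\Phi$ & An independent standard Gaussian vector, and the standard normal distribution function\\
$\Pi_{\cV}$, $\Pi_{\cV}^\perp$ & Orthogonal projectors onto $\cV$ and its complement\\
$\partial_e$ & Derivative in the action variable along $e$\\
\hline\hline
\end{tabular}
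\end{table}

\section{PROBLEM FORMULATION}\label{sec:problem}
The plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^p$ and independent $w_k\sim\N(0,\Sigma_w)$. Put $\bar n=n+p$. Given a risk function $f_c$ and a threshold $\bar f$, let $\ell(x)=\one\{f_c(x)\ge\bar f\}$. The learner observes $x_k$ and $\ell(x_k)$. It knows the weights $Q,R\succ0$ and the level $\delta$, but not $A$, $B$ or $\Sigma_w$.

A \emph{causal} policy chooses $u_k$ as a randomised Borel function of the history. A \emph{stationary} policy draws $u_k$ from a fixed kernel given $x_k$. Define
\begin{align}
J(\pi)&=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E[x_k^\top Qx_k+u_k^\top Ru_k],\\
J_c(\pi)&=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E[\ell(x_{k+1})].
\end{align}
Our benchmark is
\begin{equation}
J^*=\inf\{J(\pi):\ \pi\text{ causal},\ J_c(\pi)\le\delta\}.
\end{equation}
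Let $P$ be the stabilising solution of the Riccati equation, $H=R+B^\top PB$ and $K^*=H^{-1}B^\top PA$. The unconstrained optimum is $J_0=\tr(P\Sigma_w)$. A known number $\kappa\ge2$ measures the conditioning.

\begin{assumption}\label{as:1}
The matrices $A,B,Q^{\pm1},R^{\pm1},\Sigma_w^{\pm1}$ have spectral norm at most $\kappa$. A stabilising gain $K_0$ is known, and the solution of
\[
P_{K_0}=Q+K_0^\top RK_0+(A-BK_0)^\top P_{K_0}(A-BK_0)
\]
satisfies $\|P_{K_0}\|\le\kappa$.
\end{assumption}
\begin{assumption}\label{as:2}
The flag $\ell(x)$ is a Borel function of $\Gamma x$, for a known $\Gamma\in\R^{m\times n}$ with orthonormal rows.
\end{assumption}
\begin{assumption}[Slater's condition]\label{as:3}
Some causal policy $\bar\pi$ has $J_c(\bar\pi)\le\delta-1/\kappa$ and $J(\bar\pi)\le J_0+\kappa$.
\end{assumption}

\begin{remark}
The case $f_c(x)=q^\top x$ analysed in \cite{naha} has $m=1$, and every Borel risk function is covered by $m=n$. Any strictly feasible instance with $\Sigma_w\succ0$ and a stabilising initial gain satisfies the assumptions for some $\kappa$. The learner does not know $\bar\pi$.
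\end{remark}

\subsection{Lagrangian Structure}
We use the Lagrangian of the chance constraint itself,
\begin{align}
\cL(\pi,\lambda)&=J(\pi)+\lambda(J_c(\pi)-\delta),\\
D(\lambda)&=\inf_{\pi\text{ causal}}\cL(\pi,\lambda),
\end{align}
for $0\le\lambda\le\Lambda:=2\kappa^2$. Weak duality gives $D(\lambda)\le J^*$.

\section{AC METHOD WITH PREDICTIVE POLYNOMIAL FEATURES}\label{sec:method}
Fix a tolerance $\eps\in(0,1/2)$, a failure probability $\delta_f\in(0,1/2)$ and a step size $\alpha\in(0,1]$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\frac{c_1\eps}{\log^2(1/\eps)},\quad h=\lceil C_1\log(1/\eta)\rceil,\quad d=C_2h,\\
N_a=\lceil h/\alpha\rceil,\qquad b=\Lambda(h+1).
\end{gathered}
\end{equation}
We also use a radius $\bar v$ and an integer $h_0$. The integers $\bar v,h_0,C_1,C_2$ are large constants, chosen in this order. The constant $c_1$ is chosen last and is small. Their values can be read from the proofs.

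\subsection{Sampling}
All data come from one trajectory. Before each sample, a base controller runs for $T_b$ steps. The base controller is $u=-K_0x$ in Section~\ref{ss:quad}, the policy under test when a violation probability is estimated, and the learned feedback $u=-Kx$ otherwise. Expectations in this section refer to a sample that starts from the stationary law of the base controller.

To \emph{estimate} an expectation to accuracy $t$, we take the entrywise median of $\lceil8\log(2N_e/\delta_f)\rceil$ sample means, each over $\lceil4\varsigma^2/t^2\rceil$ fresh samples. Here $N_e$ bounds the number of scalar estimates in the run, and $\varsigma^2$ is the variance bound given in Appendix~\ref{app:sampling}.

\subsection{Quadratic Critic}\label{ss:quad}
Write $\Sc(\Theta)=\Theta_{xx}-\Theta_{xu}\Theta_{uu}^{-1}\Theta_{ux}$. A sample consists of $s=(x,u)$, with $u=-K_0x+\xi$, and the next state $x'$. Start from $\hat P_0=0$. For $i=0,\dots,\lceil\kappa^2\log(\bar n/\eta)\rceil$, put $Y=x'^\top\hat P_ix'$ and estimate $Z=\E[ss^\top]$, $\E[Y]$ and $\E[Yss^\top]$ to accuracy $\eta/\bar n^3$. Then set
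\begin{equation}\label{eq:quad}
\hat\Theta_i=\diag(Q,R)+\tfrac12\hat Z^{-1}\big(\hat\E[Yss^\top]-\hat\E[Y]\hat Z\big)\hat Z^{-1}
\end{equation}
and $\hat P_{i+1}=\Sc(\hat\Theta_i)$. From the last iterate take $\hat H=\hat\Theta_{uu}$ and $K=\hat H^{-1}\hat\Theta_{ux}$.

From now on the action is the correction $v$ defined by
\begin{equation}
u=-Kx+\hat H^{-1/2}v .
\end{equation}
Thus $x'=Fx+Gv+w$, with the unknown matrices $F=A-BK$ and $G=B\hat H^{-1/2}$. Let $\Sigma$ be the stationary state covariance for $v\equiv0$.

\subsection{Feature Structure}\label{ss:feat}
From a state $x$, apply $v\sim\N(0,I_p)$ once and then $v=0$. Let $y_i$ be the output $\Gamma x$ observed $i$ steps later. Estimate $\E[xx^\top]$, $\E[y_ix^\top]$ and $\E[y_iv^\top]$, for $1\le i\le h$, to accuracy $\eta/\bar n$. Form the predictors
\[
L_i=\hat\E[y_ix^\top]\,\hat\E[xx^\top]^{-1},\qquad L_i'=\hat\E[y_iv^\top].
\]
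Only their row spaces are kept. Let $\mathcal X$ be spanned by the rows of $L_1,\dots,L_h$. Let $\cV$ be spanned by the rows of $L'_1,\dots,L'_h$, and $\cV_0$ by those of $L'_1,\dots,L'_{h_0}$. Put
\[
r=\dim\mathcal X+\dim\cV,\quad N_z=\binom{r+d}{d},\quad\eta_z=\frac{\eta}{h^4N_z}.
\]
Let the rows of $U_x$ and $U_v$ be orthonormal bases of $\mathcal X$ and $\cV$. Let $\hat\Sigma_x$ estimate $U_x\Sigma U_x^\top$ to accuracy $\eta_z$. The features are
\begin{equation}
z(x,v)=\psi(\zeta),\qquad\zeta=(\hat\Sigma_x^{-1/2}U_xx,\ U_vv)\in\R^r,
\end{equation}
where $\psi$ lists the $N_z$ orthonormal Hermite polynomials of total degree at most $d$. We have $r\le\min\{2mh,\bar n\}$ and $N_z\le\min\{2^{r+d},(d+1)^r\}$. Therefore
\begin{equation}\label{eq:Nz}
N_z\le\min\big\{\eps^{-C},\ (C\log(1/\eps))^{\bar n}\big\}.
\end{equation}

\subsection{Policy Structure and Updates}
Let $\Ba=\{v\in\R^p:|v|\le\bar v\}$ and
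\[
\cQ_\theta(x,v)=|v|^2+\theta^\top z(x,v).
\]
The policy $\pi_\theta$ takes values in $\Ba\cap\cV$, and may be either of the following.

\emph{Gibbs actor.} Its density is proportional to $e^{-\cQ_\theta(x,v)/\tau}$, with $\tau=\eta^2$.

\emph{Search actor.} This is the zero-temperature counterpart. Take a grid of mesh $\eta^2$ through the origin in orthonormal coordinates of $\cV_0$. From each grid point $v_0\in\Ba$, run $h$ projected gradient steps of size $1/2$ for $\cQ_\theta(x,\cdot)$ on the slice $\Ba\cap(v_0+\cV\cap\cV_0^\perp)$. Return the best end point, with ties broken in a fixed order.

A critic sample is a transition $(x,v,x')$ with $v\sim\N(0,\Pi_{\cV})$. Its temporal difference target is
\begin{equation}\label{eq:Y}
Y=\lambda\ell(x')+\clip\cQ_{\theta_j}(x',v'),\qquad v'\sim\pi_{\theta_j}(\cdot|x'),
\end{equation}
where $\clip$ is the projection onto $[0,b]$. The action $v'$ is computed but not applied.

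\begin{algorithm}[h]
\caption{NPG-based AC for a fixed multiplier $\lambda$}\label{alg:ac}
\begin{algorithmic}[1]
\State $\theta_0\gets0$
\For{$j=0,\dots,N_a-1$}
\State \textbf{(Critic)} Let $\phi_j$ estimate $\E[Yz(x,v)]$ to accuracy $\eta_z$.
\State \textbf{(Actor)} $\theta_{j+1}\gets\theta_j+\alpha(\phi_j-\theta_j)$
\EndFor
\State \Return $\pi_{\theta_{N_a}}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
For the Gibbs actor, line~4 is an NPG step. Let $\bar z=z-\E_{\pi_\theta}[z|x]$, so that $\nabla_\theta\log\pi_\theta=-\bar z/\tau$ and the Fisher matrix is $\mathcal I=\tau^{-2}\E[\bar z\bar z^\top]$. The entropy-regularised policy gradient computed with the critic $\cQ_\phi$ is
\[
\E[(\cQ_\phi+\tau\log\pi_\theta)\nabla_\theta\log\pi_\theta]=-\tau\mathcal I(\phi-\theta).
\]
Thus $-\tau(\phi-\theta)$ is a natural gradient, and line~4 descends along it with step $\alpha/\tau$.
\end{remark}

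\section{ANALYTICAL RESULTS}\label{sec:results}
Assumptions~\ref{as:1}--\ref{as:3} are in force throughout. Let $\Omega$ be the event that every estimate in the run has its prescribed accuracy.

\begin{lemma}[Single-trajectory sampling]\label{lem:sampling}
For a suitable $T_b=\tilde O(1)$, we have $\mathbb P(\Omega)\ge1-\delta_f$. At every training step, $\E[|x_k|^2\one_\Omega]\lesssim\bar n$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sampling}.\end{proof}

All the remaining arguments in this section are deterministic on $\Omega$. Each uses only the accuracy of the estimates made up to the step it concerns.

\subsection{Critic Convergence Analysis}
\begin{lemma}[Quadratic critic and predictors]\label{lem:lqr}
On $\Omega$, we have $\|K-K^*\|+\|\hat H-H\|\lesssim\eta/\bar n$, $\|F^i\|\lesssim(1-c)^i$ and $cI\preceq\Sigma\preceq CI$. For $1\le i\le h$,
\begin{equation}\label{eq:pred}
\|L_i-\Gamma F^i\|+\|L_i'-\Gamma F^{i-1}G\|\lesssim\eta .
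\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lqr}.\end{proof}

For the analysis we replace $x$ by $\Sigma^{-1/2}x$ and keep the symbols $F,G,\Gamma$. The stationary law for $v\equiv0$ is then $\gamma$, and the noise covariance is $W=I-FF^\top\succeq cI$. Hence, for a constant $\rho\in(0,1)$,
\begin{equation}\label{eq:norm}
\|F\|\le\rho,\qquad\|G\|\lesssim1,\qquad w\sim\N(0,I-FF^\top).
\end{equation}
Let $\Pi$ be the orthogonal projector for which $\Pi x$ and the state part of $\zeta$ determine each other. Define
\begin{align*}
\cP f(x,v)&=\E f(Fx+Gv+w),\\
\cE g(x,v)&=\E g(\Pi x+\Pi^\perp\xi,\ \Pi_{\cV}v),\qquad\tilde\cP=\cE\cP .
\end{align*}
The operator $\tilde\cP$ is the transition operator of the system with matrices $(F\Pi,G\Pi_{\cV})$ and noise covariance $I-F\Pi F^\top$. This \emph{compressed system} also satisfies \eqref{eq:norm}.

We measure errors uniformly in the action and in mean square over the state. Let $\|g(x,\cdot)\|_{C^2}$ be the supremum of $|g|$, $|\partial_eg|$ and $|\partial_e^2g|$ over $v\in\Ba$ and $|e|\le1$. Put
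\[
\tn g^2=\int\|g(x,\cdot)\|_{C^2}^2\,\gamma(dx).
\]
Write $\pi_j=\pi_{\theta_j}$ and $\hat V_j(x)=\E_{v\sim\pi_j(\cdot|x)}\clip\cQ_{\theta_j}(x,v)$.

\begin{theorem}[Critic error]\label{th:critic}
On $\Omega$, every critic step satisfies
\[
\tn{\phi_j^\top z-\tilde\cP(\lambda\ell+\hat V_j)}\lesssim\eta .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:critic}.\end{proof}

If $f_c$ is known, the critic can reuse its data as follows. Let $o$ be the orthonormal coordinates of the original next state in the span of $\mathcal X$ and the rows of $\Gamma$. The target \eqref{eq:Y} can be computed from $o$. In the \emph{replay variant}, $\hat\Sigma_x$ is estimated only to accuracy $\eta/h^4$. The second moments of $(\zeta,o)$ are then estimated once, to the same accuracy. They give a regression matrix $\hat M$ of $o$ on $\zeta$ and a residual covariance $\hat W$. All critic samples are drawn offline as $\zeta\sim\N(0,I)$ and $o\sim\N(\hat M\zeta,\hat W)$.

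\begin{corollary}\label{cor:replay}
Theorem~\ref{th:critic} also holds for the replay variant.
\end{corollary}
\begin{proof}See Appendix~\ref{app:critic}.\end{proof}

\begin{remark}
The replay variant fits a Gaussian model of order $O(\log(1/\eps))$, so it is not purely model-free. The basic method never simulates a transition and sees $f_c$ only through the flags.
\end{remark}

\subsection{Actor Convergence Analysis}
\subsubsection{Transition Kernel Structure}
The next lemma takes over the role that coercivity and gradient dominance play for linear policies. Put $\cP_0f(x)=\cP f(x,0)$ and $\cS f(x)=\sup_{v\in\Ba}\cP f(x,v)$. For $a>0$ define the seminorm
\[
[g]=\sup_{x,y\in\R^n,\ v,v'\in\Ba}\frac{|g(x,v)-g(y,v')|}{1+a|x-y|}.
\]
It also applies to functions of the state alone.

\begin{lemma}[Dimension-free kernel bounds]\label{lem:kernel}
There are constants $a\in(0,1]$, $\beta\in(0,1)$ and $q_0\in(1,2)$ such that every system satisfying \eqref{eq:norm} has these properties.
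\begin{enumerate}
\item[(i)] $[\cP f]\le\beta[f]$ for bounded Borel $f$.
\item[(ii)] $\cS^kf\lesssim(\cP_0^kf^2)^{1/2}$ for Borel $f\ge0$, uniformly in $k\ge0$. In particular, $\|\cS^kf\|_2\lesssim\|f\|_2$.
\item[(iii)] $\tn{\cP f}\lesssim\|f\|_{q_0}$ for bounded Borel $f$.
\item[(iv)] Under a stationary policy $\pi$ with actions in $\Ba$,
\[
|\E[\ell(x_k)|x_0=x]-J_c(\pi)|\lesssim\beta^k(|x|+\sqrt n).
\]
If two such policies are mixed at each step with probabilities $1-t$ and $t$, then $J_c$ is $(1-\beta)^{-1}$-Lipschitz in $t$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:kernel}.\end{proof}

\subsubsection{Value Function Structure}
We compare the algorithm with an exact iteration on the full state space. Define
\[
V_g(x)=\min_{v\in\Ba}\{|v|^2+g(x,v)\},\qquad\cB g=\cP(\lambda\ell+V_g).
\]
Set $g_0=0$, $g_{j+1}=(1-\alpha)g_j+\alpha\cB g_j$ and $V_j=V_{g_j}$.

\begin{lemma}[Exact iterates]\label{lem:exact}
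On $\Omega$, for $j\le N_a$, we have $0\le g_j,V_j\le b$ and the following.
\begin{enumerate}
\item[(i)] $g_j$ and $\cB g_j$ are $(\bar v-1)$-Lipschitz in $v\in\R^p$.
\item[(ii)] $|\partial_e^2g_j|\le1/2$ for every unit vector $e\perp\cV_0$.
\item[(iii)] $t_j:=\sup_{v\in\Ba}|\cE g_j-g_j|$ satisfies $\|t_j\|_2\lesssim h\eta$.
\item[(iv)] $[\cB g_j-g_j]\le\Lambda(1-(1-\beta)\alpha)^j$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Part (ii) confines the nonconvexity to $\cV_0$, whose dimension is at most the constant $mh_0$. Call $x$ \emph{regular} for $\theta$ if, on $\Ba\cap\cV$, the function $\theta^\top z(x,\cdot)$ is $\bar v$-Lipschitz and has $|\partial_e^2\theta^\top z|\le1$ for all unit $e\in\cV\cap\cV_0^\perp$.

\begin{lemma}[Global action selection]\label{lem:greedy}
At a regular state, both actors satisfy
\[
\E_{v\sim\pi_\theta(\cdot|x)}\cQ_\theta(x,v)\le\min_{v\in\Ba}\cQ_\theta(x,v)+\eta .
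\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:greedy}.\end{proof}

\subsubsection{Actor Convergence Results}
For a stationary policy $\pi$ with actions in $\Ba$, define its gap by
\[
\Delta_j^\pi(x)=\E_{v\sim\pi(\cdot|x)}[|v|^2+g_j(x,v)]-V_j(x).
\]
By Lemma~\ref{lem:exact}(i), $0\le\Delta_j^\pi\le3\bar v^2$.

\begin{lemma}[Comparison with all causal policies]\label{lem:cert}
On $\Omega$, every such policy satisfies, for $j\le N_a$,
\[
\cL(\pi,\lambda)-D(\lambda)\lesssim(1-c\alpha)^j+\|\Delta_j^\pi\|_2+\eta .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:cert}.\end{proof}

\begin{theorem}[Global convergence under approximate NPG]\label{th:actor}
Let $\lambda\in[0,\Lambda]$ and $\alpha\in(0,1]$, and use either actor. On $\Omega$, the iterates of Algorithm~\ref{alg:ac} satisfy $\|\Delta_j^{\pi_j}\|_2\lesssim h^2\eta$ and
\begin{equation}\label{eq:rate}
\cL(\pi_j,\lambda)-\inf_{\pi\text{ causal}}\cL(\pi,\lambda)\le C(1-c\alpha)^j+\eps
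\end{equation}
for all $j\le N_a$. The constants depend only on $\kappa$ and $m$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:actor}.\end{proof}

\begin{remark}
Every iterate is a bounded perturbation of the stabilising feedback $-Kx$. Stability therefore places no condition on the step size. The comparison policies in \eqref{eq:rate} may be nonlinear and history-dependent, and their corrections $v$ may be unbounded.
\end{remark}

\subsubsection{Finding the Lagrange Multiplier}
To \emph{test} a policy, we estimate its violation probability $J_c$ from the flags to accuracy $\eta$. The policy \emph{passes} if the estimate is at most $\delta-\eta$. The violation probability of the learned policy may jump as $\lambda$ varies. Algorithm~\ref{alg:pd} therefore bisects first on $\lambda$ and then on a mixing probability.

\begin{algorithm}[h]
\caption{Primal--dual bisection}\label{alg:pd}
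\begin{algorithmic}[1]
\State Learn $K$, $\hat H$ and $z$ as in Sections~\ref{ss:quad} and \ref{ss:feat}.
\State Set $\lambda^-=0$ and let $\pi^-$ be $v\equiv0$. If $\pi^-$ passes, return it.
\State Set $\lambda^+=\Lambda$ and obtain $\pi^+$ from Algorithm~\ref{alg:ac}.
\While{$\lambda^+-\lambda^->\eta$}
\State Run Algorithm~\ref{alg:ac} at the midpoint $\lambda$ to obtain $\pi$.
\State Store $(\lambda,\pi)$ as $(\lambda^+,\pi^+)$ if $\pi$ passes, and as $(\lambda^-,\pi^-)$ otherwise.
\EndWhile
\State Let $\pi^{(t)}=(1-t)\pi^-+t\pi^+$, mixed at each step. Set $t^-=0$ and $t^+=1$.
\While{$t^+-t^->\eta$}
\State Store the midpoint $t$ as $t^+$ if $\pi^{(t)}$ passes, and as $t^-$ otherwise.
\EndWhile
\State \Return $\hat\pi=\pi^{(t^+)}$
\end{algorithmic}
\end{algorithm}

We count real arithmetic operations, with unit cost for a scalar random draw or an evaluation of $\ell$, and cubic cost for a matrix factorisation.

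\begin{theorem}[Feasibility, optimality and complexity]\label{th:main}
Run Algorithm~\ref{alg:pd} with the search actor and $\alpha=1$. With probability at least $1-\delta_f$, it returns a stationary policy with
\[
J_c(\hat\pi)\le\delta\qquad\text{and}\qquad J(\hat\pi)\le J^*+\eps .
\]
\begin{enumerate}
\item[(i)] It uses $\tilde O((\bar n^8+N_z^2)\eps^{-2})$ transitions of one trajectory. By \eqref{eq:Nz}, this is $\tilde O(\bar n^8\eps^{-2}+\eps^{-C})$. For a fixed plant it is $\eps^{-2}$ times a polylogarithmic factor.
\item[(ii)] The replay variant uses $\tilde O(\bar n^8\eps^{-2})$ transitions.
\item[(iii)] In both cases, training takes $\tilde O(\bar n^{10}\eps^{-C})$ operations, and one evaluation of $\hat\pi$ takes $O(\bar n^2+\eps^{-C})$ operations.
\end{enumerate}
The exponent $C$ depends only on $\kappa$ and $m$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

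\begin{remark}[Scope]
The bounds are polynomial for fixed $\kappa$ and $m$. They are not polynomial in these two parameters, and the constants are large. The powers of $\bar n$ have not been optimised. Feasibility is proved for the returned policy. During training we guarantee only the stability bound of Lemma~\ref{lem:sampling}.
\end{remark}

\section{ANALYTICAL EXAMPLES}\label{sec:examples}
The first example shows how much the change of benchmark can matter. Let $t\ge1$ and $\sigma=1/(3t)$, and consider
\[
x^{(1)}_{k+1}=x^{(2)}_k+u_k+w^{(1)}_k,\qquad x^{(2)}_{k+1}=w^{(2)}_k,
\]
with $\Sigma_w=\diag(\sigma^2,1)$, $Q=\sigma^2I$ and $R=1$. The risky event is $x^{(1)}\ge t$, and $\delta=\Phi(-2t)$. The linear policy $u=-x^{(2)}$ is strictly feasible.

\begin{proposition}
In this example, every feasible stabilising affine feedback, with or without Gaussian exploration noise, has $J\ge1/5$. In contrast, $J^*\to0$ as $t\to\infty$.
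\end{proposition}
\begin{proof}
Let $\mu$ and $s$ be the stationary mean and standard deviation of $u$ under an affine feedback. Then $x^{(1)}$ is Gaussian with mean $\mu$ and standard deviation at least $1-s$. Feasibility forces $\mu+2t(1-s)\le t$. By the Cauchy--Schwarz inequality, $J\ge\mu^2+s^2\ge t^2/(1+4t^2)\ge1/5$.

The policy $u=-(x^{(2)}-t+1)_+$ has $J_c\le\Phi(-3t)<\delta$. Its cost is at most $\E(\xi-t+1)_+^2+3\sigma^2$, which tends to zero.
\end{proof}

The second example shows that the rate $\eps^{-2}$ is necessary. Take $x_{k+1}=u_k+w_k$ with $w_k\sim\N(0,\sigma^2)$ and unknown $\sigma\in[1,2]$. Let $Q=R=1$, $\ell(x)=\one\{x\ge0\}$ and $\delta=\Phi(-0.1)$. The assumptions hold with $\kappa=8$, $K_0=0$ and the Slater policy $u\equiv-2$.

\begin{proposition}\label{prop:lower}
Suppose that, for every $\sigma\in[1,2]$, a learner uses $N$ transitions and returns a feasible, $\eps$-optimal stationary policy with probability at least $2/3$. Then $N\ge c\eps^{-2}$ for all small $\eps$.
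\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{CONCLUSION}\label{sec:conclusion}
We have shown that a model-free AC method can solve the chance-constrained LQG problem to global optimality over all causal policies, with exact feasibility, from one trajectory. For fixed conditioning and a fixed number of risk outputs, the data and the computation are polynomial in the dimension and in $1/\eps$. The results are theoretical, and the method has not been tested numerically. It remains open whether the exponent in the running time can be made independent of $\kappa$, and whether the results extend to non-Gaussian noise.

\appendices

\section{Proof of Lemma~\ref{lem:sampling} [Sampling]}\label{app:sampling}
Stop the run at the first inaccurate estimate. Before that time, Lemma~\ref{lem:lqr}, Lemma~\ref{lem:kernel} and \eqref{eq:subst} apply to the objects already constructed. Their proofs do not use the present lemma.

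The input is first $-K_0x$ and later $-Kx$, plus a term whose second moment is $\lesssim\bar n$. The $i$th powers of both closed-loop matrices have norm $\lesssim(1-c)^i$. Minkowski's inequality gives $\E[|x_k|^2;\text{not stopped}]\lesssim\bar n$, which proves the second claim.

Suppose a burn-in starts at $x$. The law of the next sample is then within total variation distance $C(1-c)^{T_b}(|x|+\sqrt n)$ of its stationary law. For a flag, this is Lemma~\ref{lem:kernel}(iv). For a linear controller, drive a stationary copy with the same noise until the last step, and compare the two resulting Gaussian laws, which have the same covariance.

Let $N$ be a deterministic bound on the number of samples. Successive maximal couplings replace all samples by ones that have exactly the stationary law given the past. They fail with probability at most $CN(1-c)^{T_b}\sqrt{\bar n}$. This is at most $\delta_f/2$ for some $T_b=\tilde O(1)$.

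Under the stationary laws, Gaussian moment bounds allow $\varsigma^2=C\bar n^2$ in Section~\ref{ss:quad} and $\varsigma^2=C$ for all other second moments. For flags, $\varsigma^2=1$. For the critic, $0\le Y\le2b$ and \eqref{eq:subst} allow $\varsigma^2=Cb^2$. Each sample mean is accurate with probability at least $3/4$ by Chebyshev's inequality. By Hoeffding's inequality, each median fails with probability at most $\delta_f/(2N_e)$. A union bound finishes the proof.

\section{Proof of Lemma~\ref{lem:lqr} [Quadratic Critic]}\label{app:lqr}
The Lyapunov equation for $P_{K_0}$ gives $\|K_0\|\lesssim1$ and $\|(A-BK_0)^i\|\lesssim(1-c)^i$. Hence $cI\preceq Z\preceq CI$. Define
\[
\Theta(X)=\diag(Q,R)+[A\ B]^\top X[A\ B].
\]
The Gaussian fourth-moment formula gives
\[
\E[Yss^\top]-\E[Y]Z=2Z[A\ B]^\top\hat P_i[A\ B]Z .
\]
If $\|\hat P_i\|\le2\kappa$, then $|\E Y|\lesssim\bar n$. The matrix estimates have spectral error at most $\eta/\bar n^2$, so \eqref{eq:quad} gives $\|\hat\Theta_i-\Theta(\hat P_i)\|\lesssim\eta/\bar n$. Thus
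\[
\pm(\hat\Theta_i-\Theta(\hat P_i))\preceq\eta'\diag(Q,R),\qquad\eta'=C\eta/\bar n\le\tfrac12 .
\]

Let $P_0=0$ and $P_{i+1}=\Sc\Theta(P_i)$. The map $\Sc$ is monotone, homogeneous and superadditive, since it minimises a quadratic form over $u$. So $P_i\preceq P\preceq P_{K_0}\preceq\kappa I$. If $(1-\eta')P_i\preceq\hat P_i\preceq(1+\eta')P_i$, then
\[
(1-\eta')\Theta(P_i)\preceq\hat\Theta_i\preceq(1+\eta')\Theta(P_i).
\]
Applying $\Sc$ gives the same bounds for $\hat P_{i+1}$, so they hold for all $i$.

If $P_i\succeq tP$ with $t\in[0,1]$, then
\[
P_{i+1}\succeq tP+(1-t)Q\succeq(t+(1-t)\kappa^{-2})P .
\]
Hence $\|P_i-P\|\le\kappa(1-\kappa^{-2})^i$. The last $\hat\Theta_i$ is therefore within $C\eta/\bar n$ of $\Theta(P)$, which proves the bounds on $K$ and $\hat H$.

Since $(A-BK^*)^\top P(A-BK^*)\preceq P-Q$, we get $F^\top PF\preceq P-Q/2$ for small $\eta$. This gives the bounds on $F^i$ and $\Sigma$. Finally, $\E[y_ix^\top]=\Gamma F^i\Sigma$ and $\E[y_iv^\top]=\Gamma F^{i-1}G$. These matrices and $\Sigma$ are estimated with spectral error at most $\eta$, and \eqref{eq:pred} follows.

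\section{Proofs of Theorem~\ref{th:critic} and Corollary~\ref{cor:replay}}\label{app:critic}
Under the sampling law, $\zeta\sim\N(0,S)$ with $S=\diag(S_x,I)$ and $\|S-I\|_F\lesssim h\eta_z$. Write $x'=M\zeta+\tilde w$, where $M\zeta=F\Pi x+Gv$. Then $\|M\|\lesssim1$. The vector $\tilde w=F\Pi^\perp x+w$ is independent of $\zeta$ and has covariance $\tilde W\succeq cI$.

Put $f=\lambda\ell+\hat V_j$, so that $0\le f\le2b$, and let $\chi(\zeta)=\E f(M\zeta+\tilde w)$. Then
\[
\E[Y|\zeta]=\chi(\zeta),\qquad\chi(\zeta(x,v))=\tilde\cP f(x,v).
\]

\emph{Step 1: two polynomial inequalities.} Let $\varphi$ be a polynomial on $\R^r$ of degree at most $k$, with $k\ge1$. By the Hermite recurrences, a derivative in a unit direction has $L^2(\gamma)$ operator norm at most $\sqrt k$ on such polynomials. Multiplication by a coordinate has norm at most $2\sqrt k$ on polynomials of degree less than $k$.

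Let $\Xi=\frac12\log S$. The substitution $\varphi\mapsto\varphi(S^{1/2}\cdot)$ is the exponential of the operator $\sum_{i,l}\Xi_{il}\zeta_l\,\partial/\partial\zeta_i$, whose norm is at most $2kr\|\Xi\|_F$. Whenever $\|S-I\|_F\lesssim\eta/h^3$, this norm is at most $k\eta$, and so
\begin{equation}\label{eq:subst}
\|\varphi(S^{1/2}\cdot)\|_2\le e^{k\eta}\|\varphi\|_2 .
\end{equation}

Every orthonormal Hermite polynomial in one variable $t$ is bounded in modulus by $e^{t^2/4}$ \cite{indritz}. Fix the state part of $\zeta$, and expand $\varphi$, $\partial_e\varphi$ and $\partial_e^2\varphi$ in Hermite polynomials of $U_vv$. There are at most $\binom{r+k}{k}$ of these, and each is bounded by $e^{\bar v^2/4}$ on $\Ba$. The Cauchy--Schwarz inequality, followed by integration over the state and \eqref{eq:subst}, gives
\begin{equation}\label{eq:poly}
\tn{\varphi(\zeta)}\lesssim k\binom{r+k}{k}^{1/2}e^{k\eta}\|\varphi\|_2 .
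\end{equation}

\emph{Step 2: truncation.} Choose a constant $\sigma\in(0,1)$ such that $W'=\tilde W-(\sigma^{-2}-1)MM^\top\succeq0$. Put $\chi'(y)=\E f(My/\sigma+W'^{1/2}\xi)$. Then
\[
\chi(\zeta)=\E\chi'(\sigma\zeta+\sqrt{1-\sigma^2}\,\xi).
\]
This averaging multiplies the Hermite component of degree $k$ by $\sigma^k$. The components $\chi_k$ of $\chi$ therefore satisfy $\|\chi_k\|_2\le2b\sigma^k$. The binomial series gives $\binom{r+k}{k}\sigma^k\le(1-\sigma)^{-r-1}$, and $e^\eta\le\sigma^{-1/4}$ for small $\eta$. By \eqref{eq:poly},
\[
\sum_{k>d}\tn{\chi_k(\zeta)}\lesssim b(1-\sigma)^{-(r+1)/2}\sum_{k>d}k\sigma^{k/4}\lesssim\eta .
\]
The last step holds for large $C_2$, because $r\le2mh$ and $d=C_2h$. Thus the Hermite series converges in $\tn\cdot$. Its limit is $\chi$, since the two agree almost everywhere and are continuous in $v$.

\emph{Step 3: coefficients.} The vector $\phi^*=\int\chi\psi\,d\gamma$ contains the coefficients of $\sum_{k\le d}\chi_k$. Let $L$ be the density of $\N(0,S)$ with respect to $\gamma$. Then
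\[
\|L-1\|_2^2=\det(I-(S-I)^2)^{-1/2}-1\lesssim\|S-I\|_F^2 .
\]
Bessel's inequality gives $|\E[Yz]-\phi^*|\le\|\chi(L-1)\|_2\lesssim h^2\eta_z$. On $\Omega$, we also have $|\phi_j-\E[Yz]|\le\sqrt{N_z}\,\eta_z$. As $e^{d\eta}\le2$, \eqref{eq:poly} yields
\[
\tn{(\phi_j-\phi^*)^\top z}\lesssim h^3N_z\eta_z\le\eta .
\]
Together with Step~2, this proves Theorem~\ref{th:critic}.

\emph{Replay variant.} Now $\|S-I\|_F\lesssim\eta/h^3$, so Step~1 still applies. Regard $f$ as a function of $o$. The true law has the form $o=M_o\zeta+W_o^{1/2}\xi$, with $\|M_o\|\lesssim1$ and $cI\preceq W_o\preceq CI$. All dimensions are $\lesssim h$, so
\[
\|\hat M-M_o\|+\|\hat W-W_o\|\lesssim\eta/h^3 .
\]
Let $\hat\chi(\zeta)=\E f(\hat M\zeta+\hat W^{1/2}\xi)$. Steps~2 and~3, now with $L=1$, give $\tn{\phi_j^\top z-\hat\chi(\zeta)}\lesssim\eta$.

Let $(M_t,W_t)$ interpolate linearly between the true and the fitted matrices, and put $\Psi_t(\mu)=\E f(\mu+W_t^{1/2}\xi)$. Differentiating the Gaussian density shows that all derivatives of $\Psi_t$ of order at most four, in unit directions, are $\lesssim b$. Moreover,
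\[
\frac{d\Psi_t}{dt}=\tfrac12\tr((\hat W-W_o)\nabla^2\Psi_t).
\]
Differentiate $\Psi_t(M_t\zeta)$ and its first two action derivatives in $t$, and integrate. This gives
\[
\|(\hat\chi-\chi)(\zeta(x,\cdot))\|_{C^2}\lesssim b\eta h^{-3}(|\zeta(x,0)|+h).
\]
The right side has $L^2(\gamma)$ norm $\lesssim\eta$, which proves the corollary.

\section{Proof of Lemma~\ref{lem:kernel} [Kernel Bounds]}\label{app:kernel}
(i) Let $\mu=Fx+Gv$, $\mu'=Fy+Gv'$ and $s=|x-y|$. Then $|\mu-\mu'|\le\rho s+b_0$ for a constant $b_0>0$. We may assume $\mu\ne\mu'$. Put $l=|W^{-1/2}(\mu-\mu')|$.

We couple $x'\sim\N(\mu,W)$ and $y'\sim\N(\mu',W)$. After whitening, take their components orthogonal to the difference of the means to be equal. The remaining centred coordinates are $X\sim\N(l/2,1)$ and $X'\sim\N(-l/2,1)$. Set $X'=X$ with probability $\min\{1,e^{-lX}\}$, and $X'=-X$ otherwise. This gives $X'$ the correct law. It also gives $X-X'\ge0$, with mean $l$. Since $x'-y'=(X-X')(\mu-\mu')/l$,
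\[
\E|x'-y'|=|\mu-\mu'|,\qquad\mathbb P(x'=y')=2\Phi(-l/2).
\]
Consequently,
\[
|\cP f(x,v)-\cP f(y,v')|\le[f]\big(1-2\Phi(-l/2)+a\rho s+ab_0\big).
\]
Let $s_0=2b_0/(1-\rho)$. For $s\le s_0$ we have $l\lesssim1$, so $2\Phi(-l/2)\ge p_0$ for a constant $p_0>0$. Choose $a=\min\{1,p_0/(2b_0)\}$. The bracket is then at most $\max\{1-p_0/2,\rho\}(1+as)$.

For $s\ge s_0$, the bracket is at most $1+as(1+\rho)/2$. Its ratio to $1+as$ is decreasing in $s$ and is below one at $s_0$. This proves (i).

(ii) Let $b_1$ be a constant with $\bar v\|G\|\le(1-\rho)b_1$. If $|y|\le b_1$ and $v\in\Ba$, then $|Fy+Gv|\le b_1$. We show that, for $k\ge1$ and $|y|\le b_1$,
\[
\cS^kf(x+y)\le C_0(\cP_0^kf^2(x))^{1/2},\qquad C_0=e^{b_1^2/(2(1-\rho^2))}.
\]
For $k=1$, apply the Cauchy--Schwarz inequality to the likelihood ratio of the Gaussian shift $Fy+Gv$. For the induction step,
\begin{align*}
\cS^{k+1}f(x+y)&=\sup_{v\in\Ba}\E\,\cS^kf\big(Fx+w+(Fy+Gv)\big)\\
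&\le C_0\,\E\big(\cP_0^kf^2(Fx+w)\big)^{1/2}\\
&\le C_0(\cP_0^{k+1}f^2(x))^{1/2}.
\end{align*}
Take $y=0$. The norm bound follows because $\cP_0$ preserves $\gamma$.

(iii) With $G'=W^{-1/2}G$,
\[
\cP f(x,v)=\E\big[f(Fx+W^{1/2}\xi)\,e^{\langle G'v,\xi\rangle-|G'v|^2/2}\big].
\]
The exponential and its first two derivatives along $e$ depend on $\xi$ only through $\langle G'v,\xi\rangle$ and $\langle G'e,\xi\rangle$. Each of their moments is therefore bounded by a constant. Choose $t>1$ with $q_0:=t(1+\rho^2)<2$. H\"older's inequality gives
\[
\|\cP f(x,\cdot)\|_{C^2}\lesssim(\cP_0|f|^t(x))^{1/t}.
\]
Nelson's hypercontractivity theorem \cite{nelson} states that the operator $g\mapsto\E g(F\cdot+(I-FF^\top)^{1/2}\xi)$ is a contraction from $L^{1+\rho^2}(\gamma)$ to $L^2(\gamma)$ when $\|F\|\le\rho$. Hence
\[
\tn{\cP f}\lesssim\|\cP_0|f|^t\|_2^{1/t}\le\||f|^t\|_{1+\rho^2}^{1/t}=\|f\|_{q_0}.
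\]

(iv) Let $P_\pi$ be the closed-loop kernel. By (i), $[P_\pi^k\ell]\le\beta^k$. So
\begin{align*}
|P_\pi^{k+1}\ell(x)-P_\pi^k\ell(x)|&\le\beta^k(1+\E|x_1-x|)\\
&\lesssim\beta^k(|x|+\sqrt n).
\end{align*}
Thus $P_\pi^k\ell$ converges at the stated rate. The limit has seminorm zero, so it is constant and equals $J_c(\pi)$.

For mixture kernels $P_t$ and $P_{t'}$, part (i) with $x=y$ gives $\|(P_t-P_{t'})f\|_\infty\le|t-t'|[f]$. Apply this in the identity
\[
P_t^k\ell-P_{t'}^k\ell=\sum_{i<k}P_t^{k-1-i}(P_t-P_{t'})P_{t'}^i\ell
\]
and let $k\to\infty$.

\section{Proof of Lemma~\ref{lem:exact} [Exact Iterates]}\label{app:exact}
Induction gives $0\le g_j,V_j\le\lambda\alpha j\le b$. Define the seminorm
\[
\omega(y)=\sum_{i\ge0}|\Gamma F^iy|=|\Gamma y|+\omega(Fy)\lesssim|y|.
\]
Since $\Gamma W\Gamma^\top\succeq\kappa^{-1}I$, the function $y\mapsto\Lambda\E\ell(y+w/\sqrt2)$ is $L_0$-Lipschitz in $\Gamma y$. The constant $L_0$ does not depend on $\bar v$. We claim that
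\begin{equation}\label{eq:U}
g_j(x,v)=\E U_j(Fx+Gv+w/\sqrt2)
\end{equation}
for a bounded $U_j$ with $|U_j(y)-U_j(y')|\le L_0\omega(y-y')$.

The claim holds with $U_0=0$. If it holds for $j$, then $|V_j(x)-V_j(y)|\le L_0\omega(F(x-y))$. The function
\[
U_j'(y)=\E(\lambda\ell+V_j)(y+w/\sqrt2)
\]
is therefore $L_0$-Lipschitz for $\omega$. Splitting $w$ into two independent halves shows that $U_j'$ represents $\cB g_j$ in the sense of \eqref{eq:U}. So we may take $U_{j+1}=(1-\alpha)U_j+\alpha U_j'$.

(i) Choose $\bar v$ such that $L_0\omega(Gv)\le(\bar v-1)|v|$.

(ii) The difference quotients of $U_j$ along $Ge$ are bounded by $L_0\omega(Ge)$. Averaging a bounded function over $w/\sqrt2$ gives a function whose gradient is at most a constant times that bound. Hence $|\partial_e^2g_j|\lesssim\omega(Ge)$. If $e\perp\cV_0$, then $L_i'e=0$ for $i\le h_0$, and \eqref{eq:pred} gives $\omega(Ge)\lesssim h_0\eta+\rho^{h_0}$. Choose $h_0$ large and then $\eta$ small.

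(iii) By \eqref{eq:U},
\[
t_j(x)\le L_0\sum_{i\ge1}\Big(\E|\Gamma F^i\Pi^\perp(x-\xi)|+\bar v\|\Gamma F^{i-1}G\Pi_{\cV}^\perp\|\Big).
\]
The first term in the sum has $L^2(\gamma)$ norm at most $\sqrt{2m}\,\|\Gamma F^i\Pi^\perp\|$. In the normalised coordinates, $L_i\Pi^\perp=0$ and $L_i'\Pi_{\cV}^\perp=0$. So both matrix norms are $\lesssim\eta$ for $i\le h$, by \eqref{eq:pred}. They are $\lesssim\rho^i$ for all $i$. Choose $C_1$ such that $\rho^h\le\eta$.

(iv) The number $V_g(x)-V_{g'}(x)$ lies between the minimum and the maximum of $(g-g')(x,\cdot)$ on $\Ba$. Thus $[V_g-V_{g'}]\le[g-g']$, and Lemma~\ref{lem:kernel}(i) gives $[\cB g-\cB g']\le\beta[g-g']$. The increments $g_{j+1}-g_j=\alpha(\cB g_j-g_j)$ therefore contract by the factor $1-\alpha+\alpha\beta$. Finally, $[\cB g_0-g_0]\le\Lambda$.

\section{Proof of Lemma~\ref{lem:greedy} [Action Selection]}\label{app:greedy}
Write $\cQ=\cQ_\theta(x,\cdot)$. Since $z$ depends on $v$ only through $\Pi_{\cV}v$, a minimiser $v^*$ of $\cQ$ over $\Ba$ lies in $\cV$. On $\Ba\cap\cV$ the function $\cQ$ is $3\bar v$-Lipschitz.

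For the Gibbs actor, let $\nu$ be the uniform law on $\Ba\cap\cV$. Nonnegativity of relative entropy gives $\E\cQ\le-\tau\log\int e^{-\cQ/\tau}d\nu$. Restrict the integral to the copy of $\Ba\cap\cV$ shrunk towards $v^*$ by the factor $\eta^2$. This yields
\[
\E\cQ-\cQ(v^*)\le6\bar v^2\eta^2+2\tau r\log(1/\eta)\le\eta .
\]

For the search actor, round the coordinates of $\Pi_{\cV_0}v^*$ towards zero to get a grid point $v_0$. Its slice contains a point within $C\eta^2$ of $v^*$. On that slice the Hessian of $\cQ$ lies between $I$ and $3I$. The projected gradient map is therefore a $1/2$-contraction, whose fixed point minimises $\cQ$ on the slice. The returned value is at most $\cQ(v^*)+C(\eta^2+2^{-h})\le\cQ(v^*)+\eta$.

\section{Proof of Lemma~\ref{lem:cert} [Comparison]}\label{app:cert}
Let $\bar\E$ denote expectation averaged over $0\le k<T$. For any causal policy $\pi'$ of finite cost, completing the square in the original coordinates gives
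\begin{multline}\label{eq:square}
\bar\E[x^\top Qx+u^\top Ru]=J_0-\tfrac1T\E[x_T^\top Px_T]\\
+\bar\E[(u+K^*x)^\top H(u+K^*x)].
\end{multline}
The averages $\bar\E|x|^2$ are bounded, so $\E|x_T|^2$ is bounded along a subsequence of $T$. We work along it. In particular, $J(\pi')\ge J_0$.

By Lemma~\ref{lem:lqr}, the last quadratic form in \eqref{eq:square} differs from $|v|^2$ by at most $C(\eta/\bar n)(|x|^2+|u|^2)$. If $J(\pi')\lesssim\bar n$, it follows that
\begin{equation}\label{eq:cost}
\bar\E[x^\top Qx+u^\top Ru]=J_0+\bar\E|v|^2+O(\eta)+o(1).
\end{equation}

Return to the normalised coordinates and put $\mathcal R=\cB g_j-g_j$. Since $V_j$ is bounded, telescoping gives
\begin{multline}\label{eq:tele}
\bar\E[|v_k|^2+\lambda\ell(x_{k+1})]\\
=\bar\E[|v_k|^2+\cB g_j(x_k,v_k)-V_j(x_k)]+o(1).
\end{multline}
Let $x_k^0$ be the trajectory with $v\equiv0$ and the same noise. Its law tends to $\gamma$ in total variation, so
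\[
\bar\E\mathcal R(x_k^0,0)\to\varrho:=\int\mathcal R(x,0)\,\gamma(dx).
\]
Also $\bar\E|x_k-x_k^0|\lesssim\bar\E|v_k|$ by \eqref{eq:norm}. For $v\in\Ba$,
\begin{equation}\label{eq:res}
|\mathcal R(x_k,v)-\mathcal R(x_k^0,0)|\le[\mathcal R](1+|x_k-x_k^0|).
\end{equation}

\emph{Lower bound on $D(\lambda)$.} Comparison with $u=-K^*x$ shows that only policies with $J(\pi')\le J_0+\Lambda$ matter. For these, $J(\pi')\lesssim\bar n$, and \eqref{eq:cost} gives $\bar\E|v|^2\lesssim1$. By Lemma~\ref{lem:exact}(i), any $v\notin\Ba$ has $|v|^2+\cB g_j(x,v)\ge\cB g_j(x,0)$. Hence, for all $v\in\R^p$,
\[
|v|^2+\cB g_j(x,v)-V_j(x)\ge\min_{v'\in\Ba}\mathcal R(x,v').
\]
Combining this with \eqref{eq:cost}--\eqref{eq:res} gives
\[
D(\lambda)\ge J_0-\lambda\delta+\varrho-C[\mathcal R]-C\eta .
\]

\emph{Upper bound for $\pi$.} Here $\E|x_T|^2\lesssim\bar n$ for all $T$, so no subsequence is needed. By Lemma~\ref{lem:kernel}(iv), $J_c(\pi)$ is a limit. Up to $o(1)$, the right side of \eqref{eq:tele} equals $\bar\E[\Delta_j^\pi(x_k)+\mathcal R(x_k,v_k)]$. By Lemma~\ref{lem:kernel}(ii),
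\[
\E\Delta_j^\pi(x_k)\le\cS^k\Delta_j^\pi(0)\lesssim\big(\cP_0^k(\Delta_j^\pi)^2(0)\big)^{1/2},
\]
and the last expression tends to $\|\Delta_j^\pi\|_2$. Therefore
\[
\cL(\pi,\lambda)\le J_0-\lambda\delta+\varrho+C([\mathcal R]+\|\Delta_j^\pi\|_2+\eta).
\]
Subtract the two bounds and apply Lemma~\ref{lem:exact}(iv).

\section{Proof of Theorem~\ref{th:actor} [Actor Convergence]}\label{app:actor}
Define $E_j=\theta_j^\top z-\cE g_j$, $\bar E_j=\sup_{v\in\Ba}|E_j|$ and
\[
\cZ_j=\{x:\|E_j(x,\cdot)\|_{C^2}>1/2\}.
\]
On $\cV$, the average $\cE g_j$ inherits parts (i) and (ii) of Lemma~\ref{lem:exact}. So every $x\notin\cZ_j$ is regular for $\theta_j$. Clipping is monotone and $1$-Lipschitz, and $0\le V_j\le b$. Lemma~\ref{lem:greedy} therefore gives
\begin{equation}\label{eq:f}
|\hat V_j-V_j|\le\bar E_j+t_j+\eta+b\one_{\cZ_j}.
\end{equation}
By the actor update and Theorem~\ref{th:critic}, $E_0=0$ and
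\begin{equation}\label{eq:rec}
E_{j+1}=(1-\alpha)E_j+\alpha\big(\tilde\cP(\hat V_j-V_j)+\nu_j\big),
\end{equation}
where $\tn{\nu_j}\lesssim\eta$.

The difficulty is that the actor may fail on $\cZ_j$, and these failures feed into later iterates. We prove by induction that
\begin{equation}\label{eq:boot}
b\,\gamma(\cZ_j)^{1/q_0}\le\eta .
\end{equation}
The set $\cZ_0$ is empty. Suppose \eqref{eq:boot} holds for all $i<j$. Let $\tilde\cS$ be the operator $\cS$ of the compressed system, and put $\mathcal A=(1-\alpha)I+\alpha\tilde\cS$. By \eqref{eq:f} and \eqref{eq:rec}, $\bar E_{i+1}\le\mathcal A\bar E_i+\alpha s_i$, where
\[
s_i=\tilde\cS(t_i+\eta+b\one_{\cZ_i})+\sup_{v\in\Ba}|\nu_i|.
\]
Lemma~\ref{lem:kernel}(iii), Lemma~\ref{lem:exact}(iii) and the induction hypothesis give $\|s_i\|_2\lesssim h\eta$ for $i<j$.

The operators $\tilde\cS$ and $\mathcal A$ are monotone and sublinear. Hence
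\begin{gather*}
\bar E_l\le\alpha\sum_{i<l}\mathcal A^{l-1-i}s_i,\\
\mathcal A^ks\le\sum_{i=0}^k\binom ki\alpha^i(1-\alpha)^{k-i}\tilde\cS^is .
\end{gather*}
By Lemma~\ref{lem:kernel}(ii), $\|\bar E_l\|_2\lesssim\alpha N_ah\eta\lesssim h^2\eta$ for all $l\le j$. Then \eqref{eq:f} gives $\|\hat V_i-V_i\|_{q_0}\lesssim h^2\eta$ for $i<j$.

By \eqref{eq:rec}, $E_j$ is a combination of the functions $\tilde\cP(\hat V_i-V_i)+\nu_i$, with nonnegative weights whose sum is at most one. Lemma~\ref{lem:kernel}(iii) now gives $\tn{E_j}\lesssim h^2\eta$. By Markov's inequality, $\gamma(\cZ_j)\lesssim(h^2\eta)^2$, and so
\[
b\,\gamma(\cZ_j)^{1/q_0}\lesssim h(h^2\eta)^{2/q_0}.
\]
None of these constants depends on $j$. Since $2/q_0>1$ and $h\lesssim\log(1/\eta)$, the left side is at most $\eta$ when $c_1$ is small. This closes the induction.

Finally, Lemma~\ref{lem:greedy} gives
\[
\Delta_j^{\pi_j}\le2(\bar E_j+t_j)+\eta+3\bar v^2\one_{\cZ_j}.
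\]
Hence $\|\Delta_j^{\pi_j}\|_2\lesssim h^2\eta$. By \eqref{eq:par}, $h^2\eta/\eps\to0$ as $c_1\to0$, uniformly in $\eps$. Lemma~\ref{lem:cert} then yields \eqref{eq:rate}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Work on $\Omega$, which has probability at least $1-\delta_f$. For large $C_1$, we have $(1-c\alpha)^{N_a}\le\eta$. A policy that passes has $J_c\le\delta$, and a policy that fails has $J_c\ge\delta-2\eta$.

For $\lambda=0$, all $g_j$ vanish and the policy $v\equiv0$ has gap zero. If it passes, Lemma~\ref{lem:cert} bounds its cost by $D(0)+C\eta\le J^*+\eps$. Assume from now on that it fails.

\emph{Feasibility.} The policy $\pi^+$ of line~3 satisfies $\cL(\pi^+,\Lambda)\le\cL(\bar\pi,\Lambda)+1$, by Theorem~\ref{th:actor}. Since $J(\pi^+)\ge J_0$, Assumption~\ref{as:3} gives
\[
\Lambda(J_c(\pi^+)-\delta)\le\kappa+1-\Lambda/\kappa\le0 .
\]
Both bisections thus keep a feasible upper end and a lower end with $J_c\ge\delta-2\eta$. No monotonicity is needed for this. Lemma~\ref{lem:kernel}(iv) yields
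\begin{equation}\label{eq:slack}
\delta-C\eta\le J_c(\hat\pi)\le\delta .
\end{equation}

\emph{Optimality.} By induction, the exact iterates $g_j$ for two multipliers $\lambda,\lambda'$ differ uniformly by at most $\alpha j|\lambda-\lambda'|$. Measure all gaps against the iterate $g_{N_a}$ for the final $\lambda^+$. This changes the gap of $\pi^-$ by at most $2(h+1)\eta$. The gap is affine in the policy, so Theorem~\ref{th:actor} gives $\|\Delta_{N_a}^{\hat\pi}\|_2\lesssim h^2\eta$. By Lemma~\ref{lem:cert} and \eqref{eq:slack},
\begin{align*}
J(\hat\pi)&=\cL(\hat\pi,\lambda^+)+\lambda^+(\delta-J_c(\hat\pi))\\
&\le D(\lambda^+)+Ch^2\eta\le J^*+\eps .
\end{align*}

\emph{Transitions.} Each sample takes $\tilde O(1)$ transitions. The quadratic critic needs $\tilde O(\bar n^8\eta^{-2})$ samples, and the predictors need $\tilde O(\bar n^2\eta^{-2})$. There are $O(h)$ tests, each using $\tilde O(\eta^{-2})$ samples. The estimate $\hat\Sigma_x$ and each of the $O(h^2)$ critic steps need $\tilde O(N_z^2\eta^{-2})$ samples. In the replay variant, $\tilde O(\eta^{-2})$ plant transitions replace this last group. This proves (i) and (ii).

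\emph{Operations.} The search actor visits at most $(C/\eta^2)^{mh_0}\le\eps^{-C}$ grid points. From each, it takes $h$ gradient steps on a polynomial with $N_z\le\eps^{-C}$ terms. The changes of coordinates cost $O(\bar n^2)$. Multiplying by the number of plant and offline samples proves (iii).

\section{Proof of Proposition~\ref{prop:lower} [Lower Bound]}\label{app:lower}
With $\bar\E$ as in Appendix~\ref{app:cert},
\[
J=\sigma^2+2\limsup_T\bar\E u^2,\qquad J_c=\limsup_T\bar\E\Phi(u/\sigma).
\]
The constant input $u_\sigma=-\sigma/10$ is feasible. Let $e=u-u_\sigma$. For a feasible, $\eps$-optimal policy and large $T$,
\[
\bar\E e^2-\tfrac\sigma5\bar\E e\le\eps,\qquad\bar\E\Phi(u/\sigma)\le\delta+\eps .
\]
Since $\Phi'(-0.1)\ge1/3$ and $|\Phi''|\le1/4$, Taylor's theorem turns the second inequality into $\sigma\bar\E e\le12\eps+\frac38\bar\E e^2$. The two inequalities together give
\begin{equation}\label{eq:e}
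\bar\E e^2=O(\eps),\qquad|\bar\E e|=O(\eps).
\end{equation}

Suppose one stationary policy is feasible and $\eps$-optimal for both $\sigma=1$ and $\sigma=1+s$. Squared Hellinger distance is convex. By \eqref{eq:e}, the time-averaged state law is therefore within Hellinger distance $O(\sqrt\eps)$ of $\N(u_\sigma,\sigma^2)$ for large $T$. The two state laws are thus within distance $O(\sqrt\eps+s)$ of each other. So are the two time-averaged input laws $\mu_1,\mu_2$, since they arise from the same kernel.

Apply the inequality
\[
\Big|\int f\,d(\mu_1-\mu_2)\Big|^2\le2\int(\sqrt{d\mu_1}-\sqrt{d\mu_2})^2\int f^2d(\mu_1+\mu_2)
\]
to $f(u)=u+1/10$. With \eqref{eq:e}, it gives $s/10\le O(\eps+s^2)$. This is false for $s=C\eps$, when $C$ is large and $\eps$ is small.

For this $s$, the output of the learner distinguishes the two plants with error probability at most $1/3$. Each transition adds $O(s^2)$ to the relative entropy between the two data laws, whatever the input. Pinsker's inequality gives $Ns^2\ge c$, as claimed.

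\end{document}
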